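\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{corollary}{{\sc Corollary}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Average or Pool: The Communication Cost of Inference for Generalized Additive Partially Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized additive partially linear model (GAPLM) permits root-$n$ inference on its linear coefficients when all data are in one place. We study $n$ i.i.d.\ observations held by $M$ sites, $N$ at each, which send and receive $B$ bits in total. The additive components have H\"older smoothness $s>1$. The covariates are bounded and nondegenerate, and their distribution is not assumed smooth. For two or more components and $B$ at least a constant multiple of $M\log n$, the minimax error over all interactive protocols is
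\[
n^{-1/2}+\min\left(N^{-s},\,B^{-1/2}\right),
\]
up to logarithmic factors and an arbitrarily small power of $N$. To this accuracy, nothing improves on the better of two strategies: averaging bias-corrected local estimates, and pooling raw records. If $N\gg n^{1/(2s)}\log n$, one message of $O(\log n)$ bits per site gives an asymptotically normal estimator, efficient for exponential family responses. If $N\ll n^{1/(2s)}$, every protocol for the logistic model with $M\le B=o(n)$ fails to be root-$n$ consistent at some fixed distribution. For $s\ge2$, a broadcast that the sites may read free of charge removes this barrier.
\end{abstract}

\section{Introduction}

The GAPLM relates a response $Y$ to covariates $Z=(T,X)$, with $T\in\mathbb{R}^{d_1}$ and $X\in[0,1]^{d_2}$, through
\begin{equation}\label{model}
\E(Y\mid Z)=b'\{\eta(Z)\},\qquad \eta(t,x)=\beta^\top t+m(x),\qquad m(x)=\sum_{\alpha=1}^{d_2}m_\alpha(x_\alpha).
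\end{equation}
Here $b'$ is a known inverse link, and the intercept is absorbed in $m$. Wang et al.\ \cite{WLLC} proved that the spline estimator of $\beta$ is asymptotically normal. Liu, H\"ardle and Zhang \cite{LHZ} sought a method that is both cheap to compute and statistically efficient, and applied it to company defaults. They assume no smoothness of the law of $T$ given $X$. They control the bias by undersmoothing, with about $n^{1/4}\log n$ knots for twice differentiable components.

We ask whether low cost and efficiency are compatible at all when the data are scattered, as default records are among lenders. The cost is then the number of bits exchanged. In regular parametric models, a few vectors of the dimension of the parameter per site often suffice, see \cite{JLY,ZDW}. For partially linear models with the identity link, \cite{WFLL,ZCL} give conditions on the number of sites under which particular aggregation methods work. Lower bounds valid for every method are known for parametric problems \cite{BGMNW,ZDJW} and for estimating a whole regression function \cite{SZ,ZL}. They do not determine the cost of estimating a single coefficient in the presence of nuisance functions, and we know of no earlier result that does.

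This paper determines that cost for Model (\ref{model}), with components of smoothness $s>1$ and the bounded, nondegenerate designs of Section 2. Let $M$ sites hold $N$ observations each, let $n=MN$, and count bits in both directions. There are three main findings.

First, a site can estimate $\beta$ with variance $O(1/N)$ and bias $O\{(\log N/N)^s\}$, in spite of the nonlinear link. Averaging therefore tolerates nearly $n^{1-1/(2s)}$ sites.

Second, if $d_2\ge2$ and the budget $B$ allows averaging, no interactive protocol improves on both averaging and pooling raw records, apart from logarithms and an arbitrarily small power of $N$.

Third, the cost of root-$n$ inference jumps near $N=n^{1/(2s)}$. Above this size, by more than a logarithmic factor, it is $O(\log n)$ bits per site. Below it, the logistic model needs a number of bits at least proportional to the total sample size, and this is so even if the rate is required only at each fixed distribution. For $s=2$, the critical site size agrees, up to the logarithm, with the number of knots in \cite{LHZ}.

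Several ideas come from earlier work. High-order bias correction is developed in \cite{BJW,RLTV}, and \cite{KL} evaluates Taylor expansions at independent copies of an estimator, as we do. Our version allows a sieve of dimension $N/\log N$. For comparison, the jackknife theory of \cite{Lin} reaches dimension about $N^{2/3}$, while for the identity link no correction is needed \cite{CJN}. Lemma \ref{twoparty} is a variance form of the symmetric strong data processing inequality of \cite{HLPS,LCV}, for which we give a short direct proof. Splitting a divergence over sites is familiar from \cite{BGMNW}. Competition between local statistics and transmitted samples also occurs in uniformity testing \cite{DGKR}. The first step of our prior is of the type used in \cite{RTLV}; we iterate it, alternating between two additive components.

Section 2 states the assumptions and the rules of communication. Section 3 constructs the local estimator. Section 4 contains the results on distributed estimation, and Section 5 specializes them to two models. The proofs are in the Appendix.

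\section{Model assumptions}

Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(P)$. Fix $d_1,d_2\ge1$, $s>1$ and a sufficiently large constant $C_0$. Let $s_0=\lceil s\rceil-1$, and let $\cP$ be the class of laws $P$ of $(Y,Z)$ that satisfy (\ref{model}) and the following conditions.

\begin{enumerate}
\item[(A1)] \textit{$\|\beta\|\le C_0$. Each $m_\alpha$ and its derivatives up to order $s_0$ are bounded by $C_0$, and $m_\alpha^{(s_0)}$ is H\"older of order $s-s_0$ with constant $C_0$.}

\item[(A2)] \textit{$b(\theta)=\log\int e^{\theta y}\,dF(y)$ for a known nondegenerate distribution $F$, and $b$ is finite on $\mathbb{R}$. Moreover, $\E\{\exp(|Y|/C_0)\mid Z\}\le C_0$.}

\item[(A3)] \textit{$X$ has a density on $[0,1]^{d_2}$ with values in $[C_0^{-1},C_0]$.}

\item[(A4)] \textit{$\|T\|\le C_0$ and $\mathrm{var}(T\mid X)\ge C_0^{-1}I$.}
\end{enumerate}

Assumption (A2) covers the logistic, identity and logarithmic links. The upper bounds do not require $Y$ to follow an exponential family. The lower bounds use only \emph{exponential family responses}, that is, conditional laws $e^{\eta y-b(\eta)}dF(y)$. Put $U_n=1$ if $F$ has bounded support, as in the logistic model, and $U_n=\log n$ otherwise.

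The $n=MN$ observations are i.i.d.\ from $P$, and each of the $M$ sites holds $N\ge2$ of them. A coordinator holds no data. All parties share a random seed that is independent of the data. At each step of a \emph{$B$-bit protocol}, the coordinator selects a site and either sends it one bit or asks it for one bit. Its choices may depend on the seed and on all earlier steps. A site's answer is any measurable function of its data, the seed and its own earlier exchanges. After at most $B$ steps the coordinator outputs an estimate $\check\beta$. Neither computation nor the number of rounds is restricted further. The minimax error is
\[
R(M,N,B)=\inf_{B\text{-bit protocols}}\ \sup_{P\in\cP}\left(\E\|\check\beta-\beta\|^2\right)^{1/2}.
\]

\section{Local estimators}

We first describe the benchmark. Let $g^*$ minimize $\E\, b''(\eta)\|T-g(X)\|^2$ over vectors $g$ of square integrable additive functions, which form a closed space by (A3). Put
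\[
\Sigma=\E\, b''(\eta)(T-g^*)(T-g^*)^\top,\qquad \psi=\Sigma^{-1}\{T-g^*(X)\}\{Y-b'(\eta)\}.
\]
If $\mathrm{var}(Y\mid Z)=\varphi\, b''(\eta)$, then $\E\psi\psi^\top=\varphi\Sigma^{-1}$. For exponential family responses, $\psi$ is the efficient influence function, because additive functions times $Y-b'(\eta)$ are the nuisance scores. The covariance stated in Theorem 4 of \cite{LHZ} omits $g^*$, and agrees with this one only when $g^*$ is constant. We do not use that theorem.

Averaging reduces variance but not bias, so a site should use as many knots as its data allow. Let $\cS_K$ be the space of additive functions whose components are polynomials of degree at most $s_0$ on each of $K$ equal cells. Define
\[
\cV_K=\{v=\theta^\top t+h(x):\theta\in\mathbb{R}^{d_1},\ h\in\cS_K\},\qquad |v|_0^2=\|\theta\|^2+\int h^2(x)\,dx.
\]
Let $J$ and $K$ be the largest powers of two not exceeding $N^{1/(2s+1)}$ and $c_0N/\log N$ respectively, where $c_0$ is small. Fix an integer $q>s(2s+1)/(s-1)$. Split the site's sample into $2+q+\cdots+q^{q-1}$ folds of equal size, dropping the remainder. For a fold $D$, write $\E_D$ for the average over $D$, and put $\|v\|_D^2=\E_Dv^2$. Call $D$ \emph{regular} if
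\[
C_1^{-1}|v|_0\le\|v\|_D\le C_1|v|_0\quad\text{for all }v\in\cV_K,
\]
where $C_1$ is a large constant. If some fold is not regular, or if $N$ is below a fixed constant, set $\hat\eta=0$. Otherwise proceed in three steps.

\medskip\noindent\textit{Step 1.} On one fold, let $\tilde\eta$ maximize $\E_D\{Yv-b(v)\}$ over $v\in\cV_J$ with $\|v\|_\infty\le C_1$. Suprema are taken over $\|t\|\le C_0$ and $x\in[0,1]^{d_2}$. Put $w=b''(\tilde\eta)$.

\medskip\noindent\textit{Step 2.} Estimate $\Delta=\eta-\tilde\eta$ recursively. A fit of order 1 is the least squares fit in $\cV_K$, with weights $w$, of $\{Y-b'(\tilde\eta)\}/w$ on an unused fold. For a fit of order $i\ge2$, first compute $q$ fits $\hat\Delta_1,\ldots,\hat\Delta_q$ of order $i-1$ from disjoint sets of unused folds. Then, on one more fold, take the weighted least squares fit in $\cV_K$ of
\begin{equation}\label{response}
\xi=\frac1w\left\{Y-b'(\tilde\eta)-\sum_{l=2}^q\frac{b^{(l+1)}(\tilde\eta)}{l!}\,\hat\Delta_1\cdots\hat\Delta_l\right\}.
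\end{equation}

\noindent\textit{Step 3.} Add a fit of order $q$ to $\tilde\eta$. Let $\hat\eta$ be the average of this sum over all cyclic shifts of the roles of the folds.

\medskip
The local estimator $\hat\beta$ is the coefficient of $t$ in $\hat\eta$. The number of folds depends only on $s$, but it is very large. The construction is meant to establish what is attainable.

\begin{theorem}\label{local}
Under Assumptions (A1)--(A4), uniformly over $\cP$,
\[
\|\E\hat\beta-\beta\|\le C(\log N/N)^s,\qquad \E\|\hat\beta-\beta\|^2\le C/N.
\]
For each fixed $P\in\cP$, as $N\to\infty$,
\[
\E\Big\|\hat\beta-\beta-N^{-1}\sum\nolimits_{j=1}^N\psi(Y_j,Z_j)\Big\|^2=o(1/N).
\]
\end{theorem}

\section{Distributed estimators}

In the \emph{averaging protocol}, each site clips the coordinates of $\hat\beta$ to $[-n,n]$, rounds them to multiples of $1/n$ and sends them. The coordinator outputs the mean $\bar\beta$. This takes at most $C_*M\log n$ bits, where $C_*$ depends only on $d_1$.

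\begin{theorem}\label{average}
Let Assumptions (A1)--(A4) hold.

(i) $\E\|\bar\beta-\beta\|^2\le C\{n^{-1}+(\log N/N)^{2s}\}$. This remains true if the sites sample independently from different laws in $\cP$ with a common $\beta$.

(ii) If $N/(n^{1/(2s)}\log n)\to\infty$, then for each $P\in\cP$,
\[
\sqrt n(\bar\beta-\beta)\to\mathcal{N}(0,\E\psi\psi^\top)\quad\text{in distribution}.
\]
If also $M\to\infty$, then $N$ times the sample covariance of the $M$ messages is consistent for $\E\psi\psi^\top$.

(iii) If $N\ge n^{1/(2s+1)}\log n$, then one message of $O(n^{1/(2s+1)}\log n)$ bits per site suffices to estimate $\eta$ with mean squared $L^2$ error $O(n^{-2s/(2s+1)})$.
\end{theorem}

In the \emph{pooling protocol}, the coordinator collects as many rounded records as the budget allows and applies the estimator of Section 3 to them. The main result shows that one of these two protocols is always nearly optimal.

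\begin{theorem}\label{minimax}
Under Assumptions (A1)--(A4), let $d_2\ge2$ and $\delta>0$. There are constants $c_\delta,C>0$ such that, for all large $n$ and all $B\ge C_*M\log n$,
\begin{align*}
R(M,N,B)&\ge c_\delta\left[n^{-1/2}+U_n^{-1}\min\left\{N^{-s-\delta},\,B^{-1/2}\right\}\right],\\
R(M,N,B)&\le C\left[n^{-1/2}+\min\left\{(\log N/N)^s,\,(\log n/B)^{1/2}\right\}\right].
\end{align*}
\end{theorem}

In the lower bound, all sites share the same nuisance functions, whereas Theorem \ref{average} (i) allows them to differ. Knowing that they are shared therefore does not improve the exponent until $B$ reaches about $N^{2s}$. The theorem also shows that the bias exponent in Theorem \ref{local} is optimal.

\begin{corollary}\label{bias}
Let $d_2\ge2$ and $\delta>0$. Any estimator from $N$ observations whose variance is $O(1/N)$ uniformly over $\cP$ has maximal bias over $\cP$ at least $N^{-s-\delta}$ for all large $N$.
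\end{corollary}

For root-$n$ estimation, the factor $N^{\delta}$ disappears and one component is enough. Moreover, the unfavorable distribution need not change with $n$.

\begin{theorem}\label{fixed}
Let $d_2\ge1$, $s>1$, $N=o(n^{1/(2s)})$ and $M\le B=o(n/U_n^2)$. For every sequence of $B$-bit protocols there is a fixed $P\in\cP$ under which $\sqrt n(\check\beta-\beta)$ is not bounded in probability. It can be chosen with exponential family responses, uniform $X$, and binary coordinates of $T$ whose conditional probabilities are continuous in $x$.
\end{theorem}

The obstacle is that efficient estimation weights each response by a feature of the design that a small site cannot learn from its own data. Either the responses must travel to the coordinator, or the weights must travel to the sites. The second route is a standard one-step correction. It shows why received bits have to be counted in Theorems \ref{minimax} and \ref{fixed}.

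\begin{theorem}\label{broadcast}
Under Assumptions (A1)--(A4), let $s\ge2$ and $N\le n^{1/(2s)}\log^2n$. There is a two-round procedure in which each site sends $O(\log n)$ bits and the coordinator publishes one message of $O(n^{1/(2s)}\log^2n)$ bits, read by all sites. For each $P\in\cP$, its output has the normal limit in Theorem \ref{average} (ii).
\end{theorem}

The lower bounds concern designs without a prescribed degree of smoothness, as in \cite{LHZ}. We do not determine the rates over smoother classes of designs, or the full rate when $d_2=1$.

\section{Examples}

\subsection{Example 1}

Consider a logistic default model with $s=2$ and $d_2\ge2$. Let $N\asymp n^\nu$ and $B\asymp n^\mu$, with $0<\nu<1$ and $1-\nu<\mu\le1$. Theorem \ref{minimax} gives
\[
R(M,N,B)=n^{-\min\{1/2,\ \max(2\nu,\ \mu/2)\}+o(1)}.
\]
For $\nu>1/4$, averaging is efficient. For $\nu<1/5$, pooling attains the optimal exponent at every such budget. For $1/5<\nu<1/4$, the exponent stays at $2\nu$ until $\mu=4\nu$, and pooling takes over from there. In this middle range, Theorem \ref{average} (iii) estimates the whole scoring function at the usual rate $n^{-2/5}$ with $o(n)$ bits. By Theorem \ref{fixed}, such a budget cannot deliver root-$n$ inference on one coefficient.

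\subsection{Example 2}

For the identity link, the sum in (\ref{response}) vanishes, and the fit on each fold is ordinary least squares in $\cV_K$. The lower bounds still apply, with Gaussian errors and $U_n=\log n$. The nonlinear link thus complicates the estimator, but it is not the source of the communication barrier.

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}

\subsection{Preliminaries}

The constants $c,C>0$ may change from line to line and do not depend on $M$, $N$, $B$ or $P$. Write $e=Y-b'(\eta)$. By (A2), $b$ is infinitely differentiable and $b''$ is bounded away from zero on compact sets.

For $v=\theta^\top t+h(x)$, (A4) gives $\E v^2\ge\E\,\mathrm{var}(v\mid X)\ge c\|\theta\|^2$. Centered additive components are orthogonal under Lebesgue measure. With (A3), these facts give
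\begin{equation}\label{norms}
c|v|_0\le\|v\|_2\le C|v|_0,\qquad\text{and}\qquad \|v\|_\infty\le CK^{1/2}|v|_0\ \text{ if }v\in\cV_K.
\end{equation}
Hence the vector $\phi(z)$ formed by a $|\cdot|_0$-orthonormal basis of $\cV_K$, or of $\cS_K$, satisfies $\|\phi(z)\|^2\le CK$. By (A1), there is $\eta_K\in\cV_K$ with linear coefficient $\beta$ and $\|\eta-\eta_K\|_\infty\le CK^{-s}$. The same statements hold for $J$.

We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}. If independent positive semidefinite $p\times p$ matrices have norms at most $L$ and their expectations sum to $I$, then their sum has all eigenvalues in $[1/2,3/2]$, except with probability $2pe^{-c/L}$. By (\ref{norms}), this applies to the normalized Gram matrix of a fold with $L=CK/N$. For $c_0$ small and $C_1$ large,
\begin{equation}\label{regular}
\Pr(\text{some fold is not regular})\le CKe^{-cN/K}\le CN^{-2s}.
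\end{equation}

Transmitted records have $Y$ clipped to $[-n,n]$, and all entries rounded down to a dyadic grid of mesh about $n^{-A}$, with $A$ a large constant. This takes $O(\log n)$ bits per record and preserves cell membership. It changes $v(Z_j)$ by at most $Cn^{2-A}|v|_0$ for $v\in\cV_K$, so (\ref{regular}) persists. Given the exact covariates, the rounded response has mean $b'(\eta)+O(n^{-A})$, with $\eta$ evaluated at the rounded covariates. These errors are absorbed by the approximation errors below and are not mentioned again.

\subsection{Local estimators}

\begin{lemma}\label{pilot}
Condition on covariates for which the pilot fold is regular. Except with probability $Ce^{-c\log^2N}$,
\[
|\tilde\eta-\eta_J|_0\le CJ^{-s}\log N,\qquad \|\Delta\|_\infty\le CJ^{1/2-s}\log N.
\]
\end{lemma}

\noindent\textsc{Proof.} Let $\phi$ be an orthonormal basis of $\cV_J$. Since $\eta_J$ is feasible in Step 1, strong concavity gives
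\[
c\|\tilde\eta-\eta_J\|_D^2\le\E_D[\{Y-b'(\eta_J)\}(\tilde\eta-\eta_J)]\le\left(\|\E_De\phi\|+CJ^{-s}\right)|\tilde\eta-\eta_J|_0.
\]
Each coordinate of $\E_De\phi$ is a weighted sum of independent centered subexponential variables. The weights are at most $CJ^{1/2}/N$, and their squares sum to at most $C/N$. By Bernstein's inequality, all coordinates are at most $N^{-1/2}\log N$ in absolute value, with the stated probability. Now use $(J/N)^{1/2}\le J^{-s}$, regularity and (\ref{norms}). \hfill$\square$

\begin{lemma}\label{projection}
Let $w$ be a weight function, bounded above and away from zero, that is independent of the fold $D$. Let $g_K$ and $\hat g$ be the coordinatewise $w$-weighted projections of $T$ on $\cS_K$ under $P$ and under $\E_D$. On the event that $D$ is regular, $|\hat g-g_K|_0=O_p\{(K/|D|)^{1/2}\}$. If $K\to\infty$ and $\|w-b''(\eta)\|_\infty=o_p(1)$, then $\|g_K-g^*\|_2=o_p(1)$.
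\end{lemma}

\noindent\textsc{Proof.} Given $w$, the matrix $\E_D\,w(T-g_K)\phi^\top$ has mean zero and expected squared Frobenius norm at most $CK/|D|$. The normal equations give the first claim. For the second, $g_K$ minimizes, over $\cS_K$ and up to a factor $1+o_p(1)$,
\[
\E\, b''(\eta)\|T-g\|^2=\mathrm{tr}\,\Sigma+\E\, b''(\eta)\|g-g^*\|^2.
\]
The $L^2$ distance from $g^*$ to $\cS_K$ tends to zero. \hfill$\square$

\medskip\noindent\textsc{Proof of Theorem \ref{local}.} Consider one assignment of roles to the folds. Condition on all covariates and on the pilot fold. Suppose first that all folds are regular and that the bounds of Lemma \ref{pilot} hold. Put $\rho=J^{1-s}\log^2N$ and $\Delta_K=\eta_K-\tilde\eta\in\cV_K$. Since $K^{1/2}\le CJ^{s+1/2}$, on every fold
\begin{equation}\label{start}
\|\Delta\|_\infty\le C\rho,\qquad \|\Delta^2\|_D\le CJ^{1/2-2s}\log^2N\le C\rho K^{-1/2}.
\end{equation}
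Also $\rho^q\le CN^{-s}$ by the choice of $q$. The weighted least squares map $L_D$ is linear, reproduces $\cV_K$, and satisfies
\begin{equation}\label{stable}
|L_D\xi|_0\le C\|\xi\|_D.
\end{equation}

\textit{Means.} Let $\tau_i$ be the largest $|\cdot|_0$-distance between $\Delta_K$ and the conditional mean of a fit of order $i$. We claim that
\begin{equation}\label{means}
\tau_i\le C\left(K^{-s}+\rho^iK^{-1/2}\right),\qquad 1\le i\le q.
\end{equation}
For $i=1$, the fitted response has mean $\Delta+O(\Delta^2)$, so (\ref{start}) and (\ref{stable}) give the claim. For $i\ge2$, the fits $\hat\Delta_a$ are conditionally independent. Denote their means by $\mu_a$. By the induction hypothesis and (\ref{norms}), $\|\mu_a\|_\infty\le C(\rho+K^{1/2-s})\le C\rho$. By Taylor's formula, the mean of (\ref{response}) is
\[
\Delta+\sum_{l=2}^q\frac{b^{(l+1)}(\tilde\eta)}{l!\,w}\left(\Delta^l-\mu_1\cdots\mu_l\right)+O(\rho^{q+1}).
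\]
For $l\ge2$ we have $|\Delta^l-\mu_1\cdots\mu_l|\le C\rho\sum_a|\Delta-\mu_a|$. Thus (\ref{stable}) gives $\tau_i\le C(K^{-s}+\rho\tau_{i-1})$, which proves (\ref{means}). In particular, $\tau_q\le CK^{-s}$.

\textit{Covariances.} We claim that the coefficient vector of every fit, in an orthonormal basis of $\cV_K$, has conditional covariance at most $(C/N)I$. By (\ref{stable}), it suffices that the vector of fitted responses has covariance matrix of bounded operator norm. This is clear for order 1.

For a higher order, let $\Omega_a$ be the covariance matrix of $\{\hat\Delta_a(Z_j)\}_{j\in D}$, and regard $\mu_a$ as a vector indexed by $D$. By induction, regularity and (\ref{norms}), $\Omega_a$ has norm at most $C$ and diagonal entries at most $CK/N$. With $\circ$ denoting the entrywise product, the values of $\hat\Delta_1\cdots\hat\Delta_l$ have covariance
\[
(\mu_1\mu_1^\top+\Omega_1)\circ\cdots\circ(\mu_l\mu_l^\top+\Omega_l)-(\mu_1\mu_1^\top)\circ\cdots\circ(\mu_l\mu_l^\top).
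\]
Every term in its expansion contains some $\Omega_a$ and at least one further factor. For positive semidefinite matrices, Schur's inequality states that $\|A\circ A'\|\le\|A\|\max_jA'_{jj}$. Hence the sum in (\ref{response}) has covariance of norm at most $C(\rho^2+K/N)=o(1)$. It is independent of the responses in $D$, and the claim follows.

\textit{The remaining events.} If a fold is not regular, the error is bounded and (\ref{regular}) applies. If all folds are regular but the pilot is inaccurate, it is still bounded. Induction with (\ref{norms}) and (\ref{stable}) then bounds the conditional second moment of every fit by a fixed power of $N$. By Lemma \ref{pilot}, this event contributes less than any negative power of $N$. Therefore, unconditionally, for every fixed $|\cdot|_0$-orthogonal projection $\mathsf{P}$ of rank $p\ge1$,
\begin{equation}\label{full}
|\E\hat\eta-\eta_K|_0\le CK^{-s},\qquad \E|\mathsf{P}(\hat\eta-\eta_K)|_0^2\le C(p/N+K^{-2s})\le Cp/N.
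\end{equation}
Projection on the linear part gives the first two assertions.

\textit{Expansion.} Let $D$ be the last fold used in the fit of order $q$. By the calculations above, the error in the linear coefficient equals, up to a term with second moment $o(1/N)$, the linear coefficient of $L_D(e/w)$. That coefficient is
\[
\hat\Sigma^{-1}\E_D(T-\hat g)e,\qquad \hat\Sigma=\E_D\,w(T-\hat g)(T-\hat g)^\top,
\]
taken to be zero if some fold is not regular. On regular folds, $\hat\Sigma\ge cI$. Lemmas \ref{pilot} and \ref{projection} give $\|\hat g-g^*\|_D=o_p(1)$ and $\hat\Sigma=\Sigma+o_p(1)$. The conditional mean square distance between the coefficient and $\E_D\psi$ is at most
\[
CN^{-1}\E_D\big\|\hat\Sigma^{-1}(T-\hat g)-\Sigma^{-1}(T-g^*)\big\|^2.
\]
This average tends to zero in probability. It is dominated by $C(1+\E_D\|g^*\|^2)$, which is uniformly integrable, so its expectation tends to zero. Each fold is last in exactly one cyclic shift, and averaging over the shifts completes the proof. \hfill$\square$

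\subsection{Distributed estimators: upper bounds}

\noindent\textsc{Proof of Theorem \ref{average}.} Clipping and rounding change the bias by $O(1/n)$, because $\E\|\hat\beta\|^2\le C$. They preserve the bound $C/N$ on the mean squared error. Independence of the sites gives (i).

For (ii), the probability that any site clips is $O(1/n)$. The remainders in the expansion of Theorem \ref{local} are independent across sites, with mean $O(K^{-s})=o(n^{-1/2})$ and variance $o(1/N)$. Their average is $o_p(n^{-1/2})$, and the central limit theorem applies. The expansion also makes $N\|\hat\beta-\beta\|^2$ uniformly integrable, so the weak law for triangular arrays gives the claim on the covariance.

For (iii), let $K_1\asymp n^{1/(2s+1)}$ be a power of two. Each site sends the $O(K_1)$ coefficients of the projection of $\hat\eta$ on $\cV_{K_1}$, clipped and rounded as before. By (\ref{full}), their average has mean squared error at most $C(K_1/n+K^{-2s}+K_1^{-2s})$. Finally, $K\ge cK_1$. \hfill$\square$

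\medskip\noindent\textsc{Proof of the upper bound in Theorem \ref{minimax}.} Pooling $n'=\min(n,\lfloor cB/\log n\rfloor)$ records gives mean squared error at most $C/\max(n',1)$, by Theorem \ref{local}. Take the better of this and Theorem \ref{average} (i). \hfill$\square$

\medskip\noindent\textsc{Proof of Theorem \ref{broadcast}.} The coordinator collects one record from each of $n_0=\lfloor n^{1-1/(2s)}/\log^2n\rfloor\le M$ sites. On half of them it computes $\tilde\eta=\tilde\beta^\top t+\tilde m$ as in Step 1, with $J\asymp n_0^{1/(2s+1)}$. On the other half it computes $\hat g$, with a power of two $K\asymp n^{1/(2s)}\log n$. It publishes the rounded coefficients of both. Since $s\ge2$, Lemmas \ref{pilot} and \ref{projection} give, up to logarithmic factors,
\[
\|\Delta\|_2=O_p(n^{-3/10}),\quad \|\Delta\|_\infty=O_p(n^{-9/40}),\quad \|\hat g-g_K\|_2=O_p(n^{-1/4}).
\]
The first two bounds also hold for $m-\tilde m$.

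Let $\E_n$ be the average over the other $n-n_0$ records. The sites send their rounded contributions to $\check\Sigma=\E_n\,w(T-\hat g)T^\top$ and to $G=\E_n(T-\hat g)\{Y-b'(\tilde\eta)\}$. The output is $\check\beta=\tilde\beta+\check\Sigma^{-1}G$. We have $\check\Sigma=\Sigma+o_p(1)$ and
\[
\check\Sigma(\check\beta-\beta)=\E_n(T-\hat g)e+\E_n\,w(T-\hat g)(m-\tilde m)+O\left(\E_n\|T-\hat g\|\Delta^2\right).
\]
The first term is $\E_n(T-g^*)e+o_p(n^{-1/2})$. The second has conditional variance $o_p(1/n)$. Since $w(T-g_K)$ is orthogonal to $\cS_K$, which contains $\tilde m$, its conditional mean is $O(K^{-s}+\|\hat g-g_K\|_2\|m-\tilde m\|_2)=o_p(n^{-1/2})$. The third term is $O_p(\|\Delta\|_\infty\|\Delta\|_2)=o_p(n^{-1/2})$. \hfill$\square$

\subsection{Distributed estimators: lower bounds}

Write $H$ for entropy and $I$ for mutual information, both with natural logarithms.

\begin{lemma}\label{twoparty}
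Let $\cA$ and $\cB$ be independent, and also conditionally independent given a discrete variable $\Pi$. Let $u_1,\ldots,u_p$ be independent functions of $\cA$, and let $v_1,\ldots,v_p$ be independent functions of $\cB$, all centered and bounded by 1. Then
\[
\E\Big\{\E\Big(\sum\nolimits_ju_jv_j\,\Big|\,\Pi,\cB\Big)\Big\}^2\le4H(\Pi).
\]
\end{lemma}

\noindent\textsc{Proof.} Reveal the two sequences in opposite orders. Put $\bar u_j=\E(u_j\mid\Pi,u_{<j})$, $\bar v_j=\E(v_j\mid\Pi,v_{>j})$, and
\[
S=\sum\nolimits_ju_jv_j,\qquad S'=\sum\nolimits_j(u_j-\bar u_j)(v_j-\bar v_j).
\]
Given $\Pi$, the variable $u_j-\bar u_j$ is orthogonal to $u_l$ for $l<j$, and $v_j-\bar v_j$ is orthogonal to $v_l$ for $l>j$. Conditional independence therefore yields
\[
\E SS'=\E S'^2=\sum\nolimits_j\E(u_j-\bar u_j)^2(v_j-\bar v_j)^2,\qquad \E(S'\mid\Pi,\cB)=0.
\]
So the quantity to be bounded is at most $\E(S-S')^2=\E S^2-\E S'^2$. Given $(\Pi,u_{<j},v_{>j})$, the variables $u_j$ and $v_j$ are independent with means $\bar u_j$ and $\bar v_j$. Multiplying their conditional variances gives
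\[
\E(u_j-\bar u_j)^2(v_j-\bar v_j)^2\ge\E u_j^2v_j^2-\E\bar u_j^2-\E\bar v_j^2.
\]
Since $\E S^2=\sum_j\E u_j^2v_j^2$, it remains to bound $\sum_j\E(\bar u_j^2+\bar v_j^2)$. By Pinsker's inequality, independence and the chain rule,
\[
\sum\nolimits_j\E\bar u_j^2\le2\sum\nolimits_jI(u_j;\Pi,u_{<j})=2I(u_1,\ldots,u_p;\Pi)\le2H(\Pi).
\]
The same bound holds for the $\bar v_j$. \hfill$\square$

\medskip
We next construct the prior. Fix an integer $k\ge1$ and $0<a\le1/(4k)$. In the rest of this subsection, constants may depend on $k$ and $a$. Start from a \emph{base law} under which $X$ is uniform and $T_1=\pm1$ has conditional mean $\pi(X_1)$, with $|\pi|\le1/2$. The other coordinates of $T$ are independent random signs. The response follows the exponential family, with a predictor $\eta^\circ$ of the form (\ref{model}) and $|\eta^\circ|\le1$. When $k\ge2$, we require $d_2\ge2$ and $\pi=0$.

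From now on, $K\ge\max(N,2^{k+1})$ is a power of two. Choose a smooth function $\chi$ supported in $[-1,1]$ with $\sum_{\nu\in\mathbb{Z}}\chi^2(y-\nu)=1$. For $1\le i\le k$, put $h_i=2^{i-k-1}$. Take independent random signs $\sigma_{i,\nu}$ for $0\le\nu<h_iK$, and extend them to $\nu\in\mathbb{Z}$ by $\sigma_{i,\nu+h_iK}=-\sigma_{i,\nu}$. Let $\sigma$ collect all these signs. Set
\[
\gamma_i(x)=\sum\nolimits_\nu\sigma_{i,\nu}\,\chi(Kx_{\alpha(i)}-\nu),
\]
where $\alpha(i)=1$ for odd $i$ and $\alpha(i)=2$ for even $i$. At every point, $\gamma_i$ has mean zero and variance one, and $|\gamma_i|\le\sqrt2$.

Starting from $p_0=1$ and $r_0=t_1-\pi(x_1)$, define
\begin{equation}\label{prior}
p_i=p_{i-1}(1+\lambda_i\gamma_ir_{i-1}),\qquad r_i=r_{i-1}-\gamma_i/\lambda_i.
\end{equation}
The constants $\lambda_i>0$ are chosen successively, depending only on $a$ and $i$, so that $|\lambda_i\gamma_ir_{i-1}|\le a$. Then $1/2\le p_k\le2$ and $|r_k|\le C$. Put $\omega_i=r_ip_i$ and $\kappa_i=p_i-p_{i-1}=\lambda_i\gamma_i\omega_{i-1}$. For $i\ge1$,
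\[
\omega_i=p_{i-1}\left\{r_{i-1}(1-\gamma_i^2)+\gamma_i\left(\lambda_ir_{i-1}^2-1/\lambda_i\right)\right\}.
\]
This gives the following property, where a mean over one family of signs is taken with the others fixed.

\begin{enumerate}
\item[(P)] \textit{The functions $\omega_i$ and $\kappa_i$ involve only $\gamma_1,\ldots,\gamma_i$. At each point, both have mean zero over the signs of $\gamma_i$. For $i\ge2$, $\kappa_i$ also has mean zero over the signs of $\gamma_{i-1}$.}
\end{enumerate}

For every $\sigma$, the function $p_k=1+\sum_i\kappa_i$ is a probability density with respect to the base law of $Z$. Indeed, $\kappa_1$ has conditional mean zero given $X$. For $i\ge2$, shifting $x_{\alpha(i)}$ by $h_i$ modulo 1 reverses the sign of $\gamma_i$ and preserves $\gamma_1,\ldots,\gamma_{i-1}$, so $\kappa_i$ integrates to zero.

Let $P_\sigma$ and $P'_\sigma$ both have this covariate law, with exponential family responses and predictors $\eta^\circ$ and $\eta^\circ+\varepsilon r_k$ respectively. They satisfy (A3) and (A4). Since $r_k-t_1$ is additive, both have the form (\ref{model}), and their values of $\beta_1$ differ by $\varepsilon$.

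Let $\cD=(Z_1,\ldots,Z_N)$ be the covariates of one site. For $\alpha=1,2$, call two different observations \emph{adjacent in coordinate $\alpha$} if their values of $X_\alpha$ are within $2/K$ of each other modulo $2^{-k}$. This defines a graph on the observations. The values of $\gamma_i$ at two observations involve disjoint sets of independent signs unless they are adjacent in coordinate $\alpha(i)$.

\begin{lemma}\label{graph}
Let $\sigma$ be random and, given $\sigma$, let $Z_1,\ldots,Z_N$ be i.i.d.\ with density $p_k$.

(i) Given $\cD$, values $r_k(Z_j)$ taken from different connected components are independent.

(ii) A given observation lies in a component of size greater than $k$ with probability at most $C(N/K)^k$.

(iii) The posterior mean $\bar r_j=\E\{r_k(Z_j)\mid\cD\}$ satisfies $\E\bar r_j^2\le C\{(N/K)^k+N/K^2\}$.
\end{lemma}

\noindent\textsc{Proof.} The likelihood $\prod_jp_k(Z_j)$ factorizes over the components, which involve disjoint sets of signs. This proves (i).

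Given $\sigma$, the density of $X$ is at most 2. So a new observation is adjacent to a specified one with probability at most $C/K$. It is adjacent to specified observations in both coordinates with probability at most $C/K^2$. A union bound over trees with $k$ further vertices proves (ii).

For (iii), fix an observation $j_0$. By Bayes' formula, $\bar r_{j_0}$ is proportional to the prior mean of
\[
\omega_k(Z_{j_0})\prod_{j\ne j_0}\Big\{1+\sum_{i=1}^k\kappa_i(Z_j)\Big\}.
\]
Suppose that a term in the expansion has nonzero mean. Give $j_0$ level $k+1$. Give any other observation level $i$ if its factor is $\kappa_i$, and level 0 if its factor is 1.

A factor that has mean zero over the signs of $\gamma_i$ must share one of those signs with another factor, whose level is then at least $i$. By (P), $j_0$ therefore has a neighbor $j_1$ of level $k$ in coordinate $\alpha(k)$. Likewise, an observation of level $i$, with $2\le i\le k$, has in \emph{each} coordinate a neighbor of level at least $i-1$, because $\alpha(i)\ne\alpha(i-1)$. We can thus build a walk $j_0,j_1,\ldots$ that alternates between the two coordinates, with $j_l$ of level at least $k+1-l$. It continues until it has made $k$ steps or first repeats an observation.

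A walk of $k$ steps without repetition exists with probability at most $C(N/K)^k$. If the first repetition occurs at step $l\ge2$, then $j_{l-1}$ is adjacent to earlier members of the walk in both coordinates. Such a walk exists with probability at most $CN^{l-1}K^{-l}\le CN/K^2$. Outside these events $\bar r_{j_0}=0$, and it is always bounded. \hfill$\square$

\begin{lemma}\label{tv}
Let $B\ge M$ and $\varepsilon U_nN\le c$, with $c$ small. For any $B$-bit protocol, consider the laws of its output under $P_\sigma$ and under $P'_\sigma$, each averaged over $\sigma$. Their squared total variation distance is at most
\[
C\left[\varepsilon^2U_n^2\left\{B+n(N/K)^k\right\}+n^{-1}\right].
\]
\end{lemma}

\noindent\textsc{Proof.} We may condition on the seed.

\textit{Linearization.} Let $u(y,z)$ be $\{y-b'(\eta^\circ)\}1(|y|\le CU_n)$, centered given $z$ under the base law. Then $|u|\le CU_n$, and $u$ differs from $y-b'(\eta^\circ)$ by $O(1/n)$ in conditional $L^2$ norm. Define $dP''_\sigma=(1+\varepsilon r_ku)\,dP_\sigma$. Expanding the exponential family likelihood shows that $P'_\sigma$ and $P''_\sigma$ have squared Hellinger distance $O(\varepsilon^4+n^{-2})$. Their $n$-fold products thus have squared total variation distance $O(n\varepsilon^4+n^{-1})$. Since $n\varepsilon^4\le M\varepsilon^2$, we may replace $P'_\sigma$ by $P''_\sigma$. All expectations below are under $P_\sigma$, with $\sigma$ random.

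\textit{Reduction to one site.} Let $\Pi_i$ be the sequence of bits exchanged with site $i$, together with their directions. Coding it with four symbols and an end mark gives
\begin{equation}\label{entropy}
\sum\nolimits_iH(\Pi_i)\le(B+M)\log5.
\end{equation}
A possible full transcript occurs exactly when, for every $i$, the data of site $i$ produce the answers recorded in $\Pi_i$. This is a product event across sites. The event that $\Pi_i$ takes a given value is therefore the product of an event for site $i$ and an event for the other sites.

The sites are independent given $\sigma$. Hence the likelihood ratio of the full transcript given $\sigma$ is $\prod_i\bar\Lambda_i$, where $\bar\Lambda_i=\E(\Lambda_i\mid\Pi_i,\sigma)$ and $\Lambda_i$ is the likelihood ratio of the data of site $i$. The condition $\varepsilon U_nN\le c$ ensures that $\Lambda_i\ge1/2$. For $y\ge1/2$ we have $-\log y\le1-y+(y-1)^2$. So the Kullback--Leibler divergence between the two joint laws of $\sigma$ and the transcript is
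\begin{equation}\label{kl}
\sum\nolimits_i\E(-\log\bar\Lambda_i)\le\sum\nolimits_i\E(\bar\Lambda_i-1)^2.
\end{equation}

\textit{One site.} Fix site $i$, with covariates $\cD$ and responses $\cA$. Let $\cB$ consist of $\sigma$ and the data of all other sites. Given $\cD$, the variables $\cA$ and $\cB$ are independent, because $\eta^\circ$ does not depend on $\sigma$. By the product structure, they remain independent given $(\cD,\Pi_i)$. Put $u_j=u(Y_j,Z_j)$ and $v_j=r_k(Z_j)-\bar r_j$. For $1\le l\le k$, let $G_l$ contain the $l$-th member, in index order, of every component that has one. Let $G_\infty$ contain the remaining observations. Then
\[
\Lambda_i-1=\varepsilon\sum_{l=1}^k\sum_{j\in G_l}u_jv_j+\varepsilon\sum_{j\in G_\infty}u_jv_j+\varepsilon\sum_{j=1}^Nu_j\bar r_j+W,
\]
where $W$ collects the terms of degree at least two in $\prod_j\{1+\varepsilon r_k(Z_j)u_j\}$.

Given $(\cD,\cB)$, the $u_j$ are independent and centered. Thus $\E W^2\le C(N\varepsilon^2U_n^2)^2\le C\varepsilon^2U_n^2$. By Lemma \ref{graph} (ii) and (iii), and $N\le K$, the second and third terms have second moments at most $C\varepsilon^2U_n^2\{N(N/K)^k+1\}$. For each $G_l$, Lemma \ref{graph} (i) allows us to apply Lemma \ref{twoparty} conditionally on $\cD$, after rescaling. With Jensen's inequality, we obtain
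\begin{align*}
\E(\bar\Lambda_i-1)^2&\le\E\{\E(\Lambda_i-1\mid\Pi_i,\cB,\cD)\}^2\\
&\le C\varepsilon^2U_n^2\left\{H(\Pi_i)+1+N(N/K)^k\right\}.
\end{align*}
Sum over the sites, and use (\ref{entropy}), (\ref{kl}) and Pinsker's inequality. \hfill$\square$

\medskip
If the distance in Lemma \ref{tv} is at most $1/4$, the usual testing argument shows that, for some $\sigma$,
\begin{equation}\label{failure}
\Pr\left(|\check\beta_1-\beta_1|\ge\varepsilon/2\right)\ge3/8\quad\text{under }P_\sigma\text{ or under }P'_\sigma.
\end{equation}

\noindent\textsc{Proof of the lower bound in Theorem \ref{minimax}.} The term $n^{-1/2}$ follows by comparing two values of $\beta$ at distance $cn^{-1/2}$, with $m=0$ and all data available. For the other term, take $\pi=\eta^\circ=0$, $k\ge s/\delta$ and $a=1/(4k)$. Let $K$ be the smallest power of two that is at least $2^{k+1}N^{1+1/k}$, and put
\[
\varepsilon=cU_n^{-1}\min\left(K^{-s},B^{-1/2}\right).
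\]
The H\"older norms of the components of $\varepsilon r_k$ are at most $C\varepsilon K^s$. So, for small $c$, all $P_\sigma$ and $P'_\sigma$ belong to $\cP$. Moreover, $\varepsilon U_nN\le c$ and $n(N/K)^k\le M\le B$. Lemma \ref{tv} gives (\ref{failure}) for large $n$, and $K^{-s}\ge cN^{-s-\delta}$. \hfill$\square$

\medskip\noindent\textsc{Proof of Corollary \ref{bias}.} We may assume $\delta<1/2$. Suppose that the maximal bias is below $N^{-s-\delta}$. Use the estimator in the averaging protocol with $M=\lceil N^{2s}\rceil$ and $B\asymp M\log n$. The error is then $O(N^{-s-\delta})$. For large $N$, this contradicts Theorem \ref{minimax} applied with $\delta/2$. \hfill$\square$

\medskip\noindent\textsc{Proof of Theorem \ref{fixed}.} We use $k=1$ and construct a sequence of base laws, starting from $\pi=\eta^\circ=0$. Each has smooth $\pi$ and $m_1$, with $\|\pi\|_\infty<1/2$. Its predictor is $\beta_1t_1+m_1(x_1)$, where $|\beta_1|$ and the H\"older norm of $m_1$ sum to less than 1.

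At stage $i$, first fix a small $a$. Put $\varepsilon=in^{-1/2}$. Since $N=o(n^{1/(2s)})$, we can choose $K$ with $N/K\to0$ and $\varepsilon K^s\to0$ as $n\to\infty$. Then $\varepsilon U_nN\to0$, and the bound in Lemma \ref{tv} tends to zero. So, at a sufficiently large sample size $n_i>n_{i-1}$, some $P_\sigma$ or $P'_\sigma$ satisfies (\ref{failure}). Take it as the next base law.

Under this law, $X$ is still uniform, and $\pi$ has changed by $\lambda_1\gamma_1(1-\pi^2)=O(a)$. The changes in $\beta_1$ and in the H\"older norm of $m_1$ tend to zero with $n_i$ increasing, and so does the H\"older norm of the increment of $m_1$. By choosing first $a$ small and then $n_i$ large, we make all increments as small as we wish. The same is then true of the total variation distance between successive laws.

Make the increments summable and small enough to preserve the strict inequalities. Require also that the stages after $i$ change $\beta_1$ by at most $1/(4\sqrt{n_i})$ in total, and change the law by at most $1/(8n_i)$ in total variation. The limit $P$ belongs to $\cP$ and has continuous $\pi$. Under $P$, at every sample size $n_i$,
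\[
\Pr\left(\sqrt{n_i}\,|\check\beta_1-\beta_1|\ge i/4\right)\ge1/4.
\]
This proves the theorem. \hfill$\square$

\end{document}
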